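# Exact Penalty Functions of Order Above One Half for Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For affine complementarity constraints, the penalty function built from the products of the complementary functions is exact of order $1/2$, and the one built from their minima is exact of order $1$. We determine the worst-case cost of passing order $1/2$ with fewer minima. We construct affine systems of polynomial size with $l$ complementarity pairs such that every reformulation that uses $r$ minima, and is locally exact of an order $p>1/2$ for all linear objectives, needs at least $2^{l-r-o(l)}-r$ inequalities. A reformulation may use arbitrary $\mathcal C^{1,1}$ functions, any number of equations, and auxiliary variables subject to a linear growth bound. The exponent $l-r$ is optimal. To prove optimality we identify, for every affine system, the least penalty term that is locally exact for all $\mathcal C^{1,1}$ objectives. Consequently the best order of the product penalty for an affine system and these objectives is $1$ under the Guignard constraint qualification and $1/2$ otherwise. For nonlinear $\mathcal C^{1,1}$ data, order $1$ holds at every local minimizer satisfying MPCC-LICQ, with no second-order condition.

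**Key words.** exact penalty function, mathematical programs with complementarity constraints, strong stationarity, Guignard constraint qualification, extension complexity

**AMS subject classifications.** 90C30, 90C33, 90C46, 52B05

## 1. Introduction

We study the mathematical program with complementarity constraints

$$
\text{(MPCC)}\qquad
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0,\ \ i=1,\dots,m,\qquad h_j(x)=0,\ \ j\in J,\\
& 0\le G_k(x)\perp H_k(x)\ge 0,\ \ k=1,\dots,l,
\end{array}
$$

where $J$ is finite and all functions are continuously differentiable on $\mathbb R^n$. Its feasible set is denoted by $E$. With $S(x)=\sum_i (g_i(x))_+ +\sum_j|h_j(x)|$, the two standard residuals are

$$
\begin{aligned}
U(x)&=S(x)+\sum_{k}\big[(-G_k(x))_+ +(-H_k(x))_+ +|G_k(x)H_k(x)|\big],\\
V(x)&=S(x)+\sum_{k}|\min\{G_k(x),H_k(x)\}|.
\end{aligned}
$$

They give the penalty functions $\mathcal G_p=f+\mu U^p$ and $\mathcal H_p=f+\mu V^p$ of order $p\in(0,1]$. Such a function is *exact* at a local minimizer $\bar x$ of (MPCC) if $\bar x$ minimizes it locally for some $\mu>0$.

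Meng and Yang [11] derived stationarity conditions from the exactness of these functions, and continued this approach in [12]. They proved that, for $\mathcal C^{1,1}$ constraints, exactness of $\mathcal G_p$ with $p>1/2$ implies strong stationarity [11, Theorem 3.4 and Proposition 3.5]. For affine constraints they used the error bound

$$
\operatorname{dist}(x,E)\le \tau V(x)\quad\text{for some }\tau>0\text{ and all }x\text{ near a given point of }E \tag{1}
$$

to show that $\mathcal H_1$ and $\mathcal G_{1/2}$ are always exact [11, Lemma 3.1 and Remark 3.5]. Thus the order guaranteed for the smooth description of the constraints stops just short of the range that yields strong stationarity. We ask when it can be raised, and what it costs to raise it by describing the constraints differently.

The error bound with exponent $1/2$ for $U$ cannot be improved even for $0\le x_1\perp x_2\ge0$. Earlier exactness results of order $1$ for product penalties assume strict complementarity [10], strong stationarity together with a second-order or quadratic growth condition [1, 16], or a multi-affine objective and special constraints [7].

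Section 2 treats the original constraints. For an affine system we find the least penalty term, up to a constant factor, that is exact for all $\mathcal C^{1,1}$ objectives. It follows that $\mathcal G_1$ is exact for all these objectives if and only if the Guignard constraint qualification (GCQ) holds. Otherwise no order above $1/2$ is possible. We also treat nonlinear $\mathcal C^{1,1}$ data under MPCC-LICQ, and affine systems with a fixed quadratic objective.

Section 3 contains the main result, Theorem 3.6. It concerns $\mathcal C^{1,1}$ reformulations, independent of the objective, with $N$ inequalities and $r$ minima, whose auxiliary variables satisfy the growth bound of Definition 3.1. Every affine system has such a reformulation of order $1$ with $N\le 2^{l-r}(m+2l)$. For an explicit system of polynomial size, every order $p>1/2$ forces

$$
2^r(N+r)\ge 2^{\,l-O(l\log\log l/\log l)}.
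$$

For this system, the order of $\mathcal G_{1/2}$ is therefore optimal among smooth reformulations with $2^{o(l)}$ inequalities. Moreover, only $o(l)$ of the $l$ minima in $\mathcal H_1$ can be saved at that size without falling back to order $1/2$.

The lower bound uses extension complexity [19, 4]. Related tradeoffs between inequalities and integer variables in linear formulations are proved in [3]. For the correlation polytope, which has $2^l$ vertices, Kaibel and Weltge [8] obtained the bound $1.5^l$. Kwan, Sauermann, and Zhao [9] reached $2^{l-o(l)}$ for polytopes with at most $2^l$ vertices, in dimension $2^{O(\sqrt l\log l)}$. We need the bound $2^{l-o(l)}$ in dimension polynomial in $l$, and prove it here.

We finish the introduction with notation. A function is $\mathcal C^{1,\theta}$, $0<\theta\le1$, if its gradient is locally Hölder continuous with exponent $\theta$. At $\bar x\in E$, let $I_0$ index the active inequalities, and put

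$$
\alpha=\{k\mid H_k(\bar x)>0\},\quad \beta=\{k\mid G_k(\bar x)=H_k(\bar x)=0\},\quad \gamma=\{k\mid G_k(\bar x)>0\}.
$$

The linearized cone $T^{lin}(\bar x)$ consists of the vectors $u$ satisfying, with gradients taken at $\bar x$,

$$
\begin{gathered}
\nabla g_i^Tu\le0\ (i\in I_0),\qquad \nabla h_j^Tu=0\ (j\in J),\qquad \nabla G_k^Tu=0\ (k\in\alpha),\\
\nabla H_k^Tu=0\ (k\in\gamma),\qquad \nabla G_k^Tu\ge0,\ \ \nabla H_k^Tu\ge0\ (k\in\beta).
\end{gathered}
$$

Adding $(\nabla G_k^Tu)(\nabla H_k^Tu)=0$ for $k\in\beta$ gives the cone $T^{lin}_{MPCC}(\bar x)$, which contains the tangent cone $T_E(\bar x)$. The point $\bar x$ is strongly stationary if and only if $\nabla f(\bar x)^Tu\ge0$ on $T^{lin}(\bar x)$. The GCQ says that $T_E(\bar x)$ and $T^{lin}(\bar x)$ have the same polar cone.

MPCC-LICQ says that those of the functions $g_i,h_j,G_k,H_k$ that vanish at $\bar x$ have linearly independent gradients there. MPCC-MFCQ requires this only of $h_j,G_k,H_k$, together with a direction orthogonal to these gradients along which every active $g_i$ has negative derivative.

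We use Hoffman's bound [6]: the distance to the solution set of a solvable linear system is at most a constant times the sum of the constraint violations.

## 2. Penalty functions for the original constraints

Unless stated otherwise, the constraints are affine from now on, and $\bar x=0\in E$. Put

$$
P=T^{lin}(0),\qquad q(x)=\sum_{k\in\beta}G_k(x)H_k(x),\qquad T=\{x\in P\mid q(x)=0\},\qquad K=\operatorname{conv}T .
$$

The quadratic form $q$ is nonnegative on $P$. The set $T$ is a finite union of polyhedral cones and coincides with $E$ near $0$. Hence $K\subset P$ is a polyhedral cone, and the GCQ at $0$ is equivalent to $K=P$.

A *penalty term* is a function $\phi\ge0$ with $\phi(0)=0$. It is *exact for a class of objectives* if, whenever $0$ locally minimizes a member $f$ of the class on $E$, it locally minimizes $f+\mu\phi$ for some $\mu>0$. The least such term for $\mathcal C^{1,1}$ objectives will be

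$$
W(x)=\operatorname{dist}(x,K)+|q(x)|.
$$

**Lemma 2.1.** *There is $\tau>0$ such that $\tau^{-1}U(x)\le \operatorname{dist}(x,P)+|q(x)|\le\tau U(x)$ near $0$.*

*Proof.* Near $0$, the function $|G_k|$ for $k\in\alpha$, and the function $|H_k|$ for $k\in\gamma$, are bounded by a multiple of $|G_kH_k|$. Hoffman's bound then gives the second inequality. For the first, $U=q$ on $P$ near $0$, and both functions are locally Lipschitz. It suffices to compare $x$ with its projection onto $P$. ∎

The distance from $x\in K$ to $T$ can be of order $\sqrt{q(x)}$. The next lemma replaces one nearby point of $T$ by several points with mean $x$, so that the first-order change of an objective cancels. Its proof uses the weight-shifting argument of Motzkin and Straus [13]. Concavity has long been used in a similar way to penalize binary constraints [15].

**Lemma 2.2.** *There is $\kappa>0$ such that every $x\in K$ is a finite convex combination $x=\sum_\nu\lambda_\nu z_\nu$ of points $z_\nu\in T$ with*

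$$
\|z_\nu\|\le\kappa\|x\|,\qquad \sum_\nu\lambda_\nu\|z_\nu-x\|^2\le\kappa\, q(x).
$$

*Proof.* We may assume $T\ne\{0\}$. Choose unit vectors $e_1,\dots,e_s\in T$ that generate $K$. Since $q(e_i)=0$,

$$
q\Big(\sum_i t_ie_i\Big)=\sum_{i<j}c_{ij}t_it_j,\qquad c_{ij}=q(e_i+e_j)\ge0 .
$$

Choose $\rho>0$ with $\rho c_{ij}\ge4$ whenever $c_{ij}>0$, and put $\psi(x)=\|x\|^2+\rho q(x)$. If $c_{ij}>0$, then $\psi(e_i-e_j)\le4-\rho c_{ij}\le0$. The quadratic form $\psi$ is then concave on every line with direction $e_i-e_j$.

We claim that $x=\sum_i t_ie_i$, with $t\ge0$, is a convex combination of points $z_\nu\in T$ satisfying

$$
\|z_\nu\|\le\sum_i t_i,\qquad \sum_\nu\lambda_\nu\|z_\nu\|^2\le\psi(x). \tag{2}
$$

We use induction on the number of positive $t_i$. If $q(x)=0$, then $x\in T$ and we take $x$ itself. Otherwise $c_{ij}t_it_j>0$ for some $i<j$. Put

$$
x'=x+t_j(e_i-e_j),\qquad x''=x-t_i(e_i-e_j),\qquad \lambda=\frac{t_i}{t_i+t_j}.
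$$

Then $x=\lambda x'+(1-\lambda)x''$ and $\lambda\psi(x')+(1-\lambda)\psi(x'')\le\psi(x)$. Both new points have representations with the same sum of coefficients and fewer positive coefficients. The induction hypothesis, applied to them, proves (2).

It follows that

$$
\sum_\nu\lambda_\nu\|z_\nu-x\|^2=\sum_\nu\lambda_\nu\|z_\nu\|^2-\|x\|^2\le\rho q(x).
$$

By Carathéodory's theorem, we may start from a representation of $x$ that uses linearly independent $e_i$. There are finitely many such sets of vectors, so $\sum_i t_i\le\kappa\|x\|$ for a fixed $\kappa\ge\rho$. ∎

**Theorem 2.3.** *Let the constraints be affine.*

(i) *For $0<\theta\le1$, the term $W^{(1+\theta)/2}$ is exact for $\mathcal C^{1,\theta}$ objectives. If $T$ is not convex, no larger power of $W$ is.*

(ii) *For a penalty term $\phi$, the following are equivalent:* (a) *$\phi$ is exact for $\mathcal C^{1,1}$ objectives;* (b) *$\phi$ is exact for polynomials of degree at most two;* (c) *$W\le\tau\phi$ near $0$ for some $\tau>0$.*

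*Proof.* (i) Let $f$ be $\mathcal C^{1,\theta}$, with $f(0)=0$ and $f\ge0$ on $T$ near $0$. For some $L$ and all $x,z$ near $0$,

$$
f(z)\le f(x)+\nabla f(x)^T(z-x)+L\|z-x\|^{1+\theta}.
$$

For small $x\in K$, average this inequality over the points of Lemma 2.2. The linear term cancels, and Jensen's inequality gives

$$
0\le\sum_\nu\lambda_\nu f(z_\nu)\le f(x)+L\big(\kappa q(x)\big)^{(1+\theta)/2}. \tag{3}
$$

Now let $x$ be any small vector and $x'$ its projection onto $K$, so that $\|x'\|\le\|x\|$. Local Lipschitz continuity gives $f(x)\ge f(x')-L'W(x)$ and $q(x')\le L'W(x)$ for a constant $L'$. Apply (3) at $x'$. Since $W\le W^{(1+\theta)/2}$ near $0$, exactness follows.

If $T$ is not convex, choose $u\in K\setminus T$, so that $q(u)>0$. Let $f(x)=-\|x\|^{\theta-1}q(x)$, with $f(0)=0$. Its gradient is smooth away from $0$ and positively homogeneous of degree $\theta$, so $f$ is $\mathcal C^{1,\theta}$. It vanishes on $T$. For $t>0$ we have $f(tu)=t^{1+\theta}f(u)<0$ and $W(tu)=t^2q(u)$. Exactness of $W^p$ therefore requires $2p\le1+\theta$.

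(ii) By (i), (c) implies (a), and (a) clearly implies (b). Assume (b), and write $K$ as the solution set of finitely many inequalities $a_i^Tx\le0$. The objectives $-a_i^Tx$, $q$, and $-q$ vanish at $0$ and are nonnegative on $T$. Hence, for some $\mu$, we have $(a_i^Tx)_+\le\mu\phi(x)$ for all $i$ and $|q(x)|\le\mu\phi(x)$ near $0$. Hoffman's bound gives (c). ∎

**Theorem 2.4.** *Let the constraints be affine.*

(i) *If the GCQ holds at $0$, then $U^{(1+\theta)/2}$ is exact for $\mathcal C^{1,\theta}$ objectives, and this exponent is optimal when $T$ is not convex. In particular, $\mathcal G_1$ is exact whenever $f$ is $\mathcal C^{1,1}$ and $0$ is a local minimizer.*

(ii) *If the GCQ fails at $0$, there is a linear objective with local minimizer $0$ for which no $\mathcal G_p$ with $p>1/2$ is exact.*

*Proof.* If $K=P$, then $U$ and $W$ agree near $0$ up to constant factors by Lemma 2.1, and Theorem 2.3(i) applies. Otherwise choose $u\in P\setminus K$ and a vector $c$ with $c^Tx\ge0$ on $K$ and $c^Tu<0$. For $f(x)=c^Tx$ and $p>1/2$, the value $\mathcal G_p(tu)=tc^Tu+\mu t^{2p}q(u)^p$ is negative for small $t>0$. ∎

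Part (ii) also follows from the stationarity theorem of [11]; the new part is (i). MPCC-LICQ is known to imply the GCQ [5], and it allows us to drop the affine structure.

**Corollary 2.5.** *Let all data of* (MPCC) *be $\mathcal C^{1,1}$, not necessarily affine. Then $\mathcal G_1$ is exact at every local minimizer that satisfies MPCC-LICQ.*

*Proof.* Complete the constraint functions that vanish at the minimizer, by adding affine functions, to a system of local coordinates centered there. The coordinate map and its inverse are $\mathcal C^{1,1}$, so the objective remains $\mathcal C^{1,1}$. Replace every other constraint function by its value at the minimizer. Locally this preserves $E$ and changes $U$ by a factor bounded above and away from zero.

The resulting system is affine in the new coordinates. Its cone $P$ is generated by signed coordinate vectors, and $q$ vanishes on each of them. Thus $K=P$, and Theorem 2.4(i) applies. ∎

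For quadratic objectives, the alternative between orders $1/2$ and $1$ holds for each problem separately. The minimizer need not be isolated.

**Theorem 2.6.** *Let the constraints be affine, let $f$ be a polynomial of degree at most two, and let $0$ be a local minimizer. The following are equivalent.*

(i) *$\mathcal G_1$ is exact at $0$.*

(ii) *$\mathcal G_p$ is exact at $0$ for some $p>1/2$.*

(iii) *Every $x\in E$ near $0$ with $f(x)=f(0)$ is strongly stationary.*

*Proof.* Clearly (i) implies (ii). Under (ii), every point described in (iii) is itself a local minimizer of $\mathcal G_p$. It is therefore strongly stationary by the result of [11] stated in the introduction.

Assume (iii) and $f(0)=0$. Choose a closed cube around $0$ in which (iii) holds, $f\ge0$ at feasible points, and the constraint functions that are nonzero at $0$ remain nonzero. Let $Q$ be its intersection with $P$. We show that $\varphi_\mu=f+\mu q$ is nonnegative on $Q$ for some $\mu$. Projection onto $P$ and Lemma 2.1 then give (i).

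Suppose instead that, for every positive integer $\mu$, a minimizer $x_\mu$ of $\varphi_\mu$ over $Q$ has $\varphi_\mu(x_\mu)<0$. Along a subsequence, all $x_\mu$ lie in the relative interior of one face $F$ of $Q$ and converge to some $x^*\in F$. From $0\le\mu q(x_\mu)<-f(x_\mu)$ we get $q(x^*)=0$ and $f(x^*)\le0$. Hence $x^*$ is feasible, $f(x^*)=0$, and $x^*$ is strongly stationary.

The gradient $\nabla\varphi_\mu(x_\mu)$ is orthogonal to $F-F$. Dividing by $\mu$ and passing to the limit shows that $\nabla q(x^*)$ is too. Fix $\mu$ in the subsequence and put $u=x_\mu-x^*$. Then

$$
0=\nabla q(x^*)^Tu=\sum_{k\in\beta}\big[H_k(x^*)G_k(x_\mu)+G_k(x^*)H_k(x_\mu)\big].
$$

All terms are nonnegative, so all vanish. Together with $x_\mu\in P$, this gives $u\in T^{lin}(x^*)$. Since $\varphi_\mu$ is quadratic,

$$
\varphi_\mu(x_\mu)=\varphi_\mu(x^*)+\tfrac12\big[\nabla\varphi_\mu(x^*)+\nabla\varphi_\mu(x_\mu)\big]^Tu=\tfrac12\nabla f(x^*)^Tu\ge0,
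$$

a contradiction. ∎

The next examples show that Theorem 2.6 fails for cubic objectives, and that Theorem 2.4(i) fails for nonlinear constraints.

*Example 2.1.* Let $s\ge3$ be an integer. Minimize $f=x_1^2+x_2^2+x_4^s-x_3x_4$ subject to

$$
0\le x_1\perp x_2\ge0,\qquad 0\le x_3\le x_1,\qquad x_3\le x_2,\qquad x_4\ge0 .
$$

Feasibility forces $x_3=0$, so $0$ is the unique minimizer. It is strongly stationary because $\nabla f(0)=0$. Put $p_s=s/(2s-2)\in(1/2,1)$. On $P$, Young's inequality gives $x_3x_4\le x_4^s+(x_1x_2)^{p_s}$. Projection onto $P$ and Lemma 2.1 show that $\mathcal G_{p_s}$ is exact.

At $x_1=x_2=x_3=2t^{s-1}$, $x_4=t>0$, we have $f=-t^s+8t^{2s-2}$ and $U=4t^{2s-2}$. Thus $\mathcal G_p$ is exact precisely for $p\le p_s$.

*Example 2.2.* Minimize $f=x_3-x_4^2(x_1+x_2)$ subject to

$$
0\le x_1\perp x_2\ge0,\qquad \pm x_4^2(x_1-x_2)\le x_3 .
$$

Complementarity gives $|x_1-x_2|=x_1+x_2$, so $0$ is a minimizer. MPCC-MFCQ holds there. So does the GCQ, since $T^{lin}(0)=\mathbb R^3_+\times\mathbb R$ is generated by feasible rays. However, $\mathcal G_p(t,t,0,\varepsilon)=-2\varepsilon^2t+\mu t^{2p}$ for $t>0$, so no order $p>1/2$ is exact.

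## 3. Penalty functions for reformulated constraints

We keep the notation of section 2. When the GCQ fails, one may try to pass order $1/2$ by adding valid constraints or new variables, or by keeping the minimum for some of the pairs.

**Definition 3.1.** An *$(N,r)$-reformulation* of $E$ at $0$ is a constraint system of the type in (MPCC), in variables $(x,y)\in\mathbb R^n\times\mathbb R^{n'}$ with $n'\ge0$. It has $\mathcal C^{1,1}$ data, at most $N$ inequalities, at most $r$ complementarity pairs, and any finite number of equations. Its feasible set $\tilde E$ must satisfy:

(a) $x\in E$ for all $(x,y)\in\tilde E$ near $0$;

(b) for some $\kappa>0$, every $x\in E$ near $0$ admits $y$ with $(x,y)\in\tilde E$ and $\|y\|\le\kappa\|x\|$.

Let $\tilde V$ be the residual of this system, formed in the same way as $V$. The reformulation has *order $p$* if, for every $\mathcal C^{1,1}$ function $f$ locally minimized on $E$ at $0$, the origin locally minimizes $f(x)+\mu\tilde V(x,y)^p$ for some $\mu>0$. We write $N_p(r)$ for the least $N$ for which an $(N,r)$-reformulation of order $p$ exists.

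Condition (b) allows auxiliary variables that represent arbitrary locally Lipschitz functions of $x$, shifted to vanish at $0$. Slacks and products of variables are examples. The function $\mathcal G_p$ comes from an $(m+2l,0)$-reformulation and $\mathcal H_p$ from an $(m,l)$-reformulation. Thus [11, Remark 3.5] gives

$$
N_{1/2}(0)\le m+2l,\qquad N_1(l)\le m. \tag{4}
$$

We first obtain order $1$ for every $r$, by combining Theorem 2.3 with the disjunctive formulation of Balas [2].

**Proposition 3.2.** *For every affine system, $0<p\le1$, and $0\le r\le l$, we have $N_p(r)\le2^{l-r}(m+2l)$.*

*Proof.* It suffices to treat $p=1$. Partition $\beta$ into $\beta_1$ and $\beta_2$ with $|\beta_1|\le r$ and $|\beta_2|\le l-r$. For $\sigma\subset\beta_2$, let

$$
P_\sigma=\{x\in P\mid G_k(x)=0\ (k\in\sigma),\ \ H_k(x)=0\ (k\in\beta_2\setminus\sigma)\}.
$$

Let $Z$ be the solution set of the affine complementarity system

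$$
x=\sum_{\sigma\subset\beta_2}y_\sigma,\qquad y_\sigma\in P_\sigma\ \ (\sigma\subset\beta_2),\qquad 0\le G_k(x)\perp H_k(x)\ge0\ \ (k\in\beta_1). \tag{5}
$$

It has at most $2^{l-r}(m+2l)$ inequalities. Let $(x,y)\in Z$ and $k\in\beta_1$. One of the linear functions $G_k,H_k$ vanishes at $x$. Being nonnegative on $P$, it vanishes at every $y_\sigma$. Hence each $y_\sigma$ lies in $T$, and $x\in K$.

Our reformulation is (5) together with the equation $q(x)=0$. Its solutions have $x\in T$, which gives (a). Every $x\in T$ belongs to some $P_\sigma$. Taking that $y_\sigma$ equal to $x$ and the others equal to zero gives (b).

Finally, (1) applied to the system (5) yields

$$
\operatorname{dist}(x,K)\le\operatorname{dist}((x,y),Z)\le\tau\tilde V(x,y)
$$

near $0$. Thus $W(x)\le(\tau+1)\tilde V(x,y)$, and Theorem 2.3(i) gives order $1$. ∎

For a polyhedral cone $K$, let $\operatorname{xc}(K)$ be the least $M$ such that $K$ is a linear image of a cone defined by $M$ homogeneous linear inequalities and any number of homogeneous linear equations. The next lemma turns the mechanism of [11, Proposition 3.8(i)] into a bound on size.

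**Lemma 3.3.** *Let $p>1/2$. If an $(N,r)$-reformulation has the exactness property of Definition 3.1 for all linear objectives, then $\operatorname{xc}(K)\le2^r(N+r)$.*

*Proof.* Let $\tilde T$ be the cone $T^{lin}_{MPCC}(0)$ of the reformulation, and let $\pi(x,y)=x$. The cone $\tilde T$ is a union of at most $2^r$ polyhedral cones $\tilde T_\sigma$, each defined by equations and at most $N+r$ inequalities. We show that

$$
T\subset\pi\tilde T\subset K. \tag{6}
$$

Let $x\in T$. By (b), there are points $(tx,y_t)\in\tilde E$ with $y_t/t$ bounded as $t\downarrow0$. For a cluster point $y$ of $y_t/t$, we have $(x,y)\in T_{\tilde E}(0)\subset\tilde T$. This proves the first inclusion.

Let $w\in\tilde T$. For small $t>0$, the point $tw$ satisfies the system in which each constraint function is replaced by its first-order Taylor polynomial at $0$. The data are $\mathcal C^{1,1}$, and $\tilde V$ is a Lipschitz function of their values. Therefore

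$$
\tilde V(tw)=O(t^2). \tag{7}
$$

If $c^Tx\ge0$ on $K$, exactness for the objective $c^Tx$ gives $t\,c^T\pi w+O(t^{2p})\ge0$. Since $2p>1$, we get $c^T\pi w\ge0$. By separation, $\pi w\in K$.

By (6), $K$ is the Minkowski sum of the cones $\pi\tilde T_\sigma$. It is thus a linear image of the product of the $\tilde T_\sigma$, which requires at most $2^r(N+r)$ inequalities. ∎

We now construct the example. Let $b\ge1$ and $d\ge2$ be integers, and let $A=\{0,1\}^b$. The variables are $t$, $X_i(a)$, $X_{ij}(a,a')$, $u_{ik}$, and $v_{ik}$. Here $i,j\in\{1,\dots,d\}$ with $i<j$ in $X_{ij}$, while $a,a'\in A$ and $1\le k\le b$. The constraints are

$$
\begin{gathered}
X_i(a)\ge0,\qquad X_{ij}(a,a')\ge0,\qquad \sum_aX_i(a)=t,\\
\sum_{a'}X_{ij}(a,a')=X_i(a),\qquad \sum_aX_{ij}(a,a')=X_j(a'),\\
u_{ik}=\sum_{a:\,a(k)=1}X_i(a),\qquad v_{ik}=\sum_{a:\,a(k)=0}X_i(a),
\end{gathered} \tag{8}
$$

where $a(k)$ is the $k$th bit of $a$, together with the $bd$ pairs

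$$
0\le u_{ik}\perp v_{ik}\ge0. \tag{9}
$$

The first two lines of (8) are the usual consistency conditions for pairwise marginals [18]. The last line and (9) form a logarithmic encoding of a choice from $A$, as in [17].

Distinct elements of $A$ differ in some bit, so (9) allows at most one nonzero entry in each $X_i$. Consequently the solution set is the union of the rays generated by the points $\xi(\mathbf a)$, $\mathbf a=(a_1,\dots,a_d)\in A^d$, defined by

$$
t=1,\qquad X_i(a_i)=1,\qquad X_{ij}(a_i,a_j)=1,
$$

with all other entries of $X$ zero and $u,v$ given by (8). Let $K_{b,d}$ be the convex cone generated by these points.

Let $\mathcal B$ be the family of subsets of $A$ with $2^{b-1}$ elements. For $\mathbf a\in A^d$ and $\mathbf B\in\mathcal B^d$, put

$$
\Delta(\mathbf a,\mathbf B)=\#\{i\mid a_i\notin B_i\}.
$$

A *rectangle* is a set $\mathcal X\times\mathcal Y$ with $\mathcal X\subset A^d$ and $\mathcal Y\subset\mathcal B^d$. The following estimate is proved in the appendix.

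**Lemma 3.4.** *A rectangle with no pair satisfying $\Delta=1$ contains at most the fraction $\big((2b+1)/2^b\big)^d$ of the pairs satisfying $\Delta=0$.*

We combine it with the covering argument of Yannakakis [19] and a squared slack of the kind used in [4].

**Proposition 3.5.** $\operatorname{xc}(K_{b,d})\ge\big(2^b/(2b+1)\big)^d$.

*Proof.* For $\mathbf B\in\mathcal B^d$, consider the linear function

$$
c_{\mathbf B}=t-\sum_i\sum_{a\notin B_i}X_i(a)+2\sum_{i<j}\ \sum_{a\notin B_i,\ a'\notin B_j}X_{ij}(a,a').
$$

With $\Delta=\Delta(\mathbf a,\mathbf B)$, its value at $\xi(\mathbf a)$ is $1-\Delta+\Delta(\Delta-1)=(\Delta-1)^2$. In particular, it is nonnegative on $K_{b,d}$.

Suppose that $K_{b,d}=\{Lz\mid Cz\ge0,\ C'z=0\}$, where $C$ has $M$ rows. Choose a solution $z_{\mathbf a}$ of this system with $Lz_{\mathbf a}=\xi(\mathbf a)$. By Farkas' lemma, there is $\lambda_{\mathbf B}\in\mathbb R^M_+$ such that $c_{\mathbf B}(Lz)=\lambda_{\mathbf B}^TCz$ whenever $C'z=0$. Thus

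$$
(\Delta(\mathbf a,\mathbf B)-1)^2=\sum_{\nu=1}^M(\lambda_{\mathbf B})_\nu\,(Cz_{\mathbf a})_\nu ,
$$

and all factors on the right are nonnegative. The $M$ rectangles

$$
\{\mathbf a\mid (Cz_{\mathbf a})_\nu>0\}\times\{\mathbf B\mid(\lambda_{\mathbf B})_\nu>0\}
$$

therefore avoid all pairs with $\Delta=1$ and cover all pairs with $\Delta=0$. Lemma 3.4 gives the bound on $M$. ∎

**Theorem 3.6.** *For every $l\ge4$ there is a homogeneous affine system with $l$ complementarity pairs, $O(l^4)$ variables, $m=O(l^4)$ inequalities, and coefficients in $\{0,\pm1\}$, which satisfies MPCC-MFCQ at $0$ and has the following properties.*

(i) *If $0<p\le1/2$, then $N_p(0)\le m+2l$.*

(ii) *If $1/2<p\le1$ and $0\le r\le l$, then*

$$
2^{\,l-r-\varepsilon_l}-r\ \le\ N_p(r)\ \le\ 2^{\,l-r}(m+2l),
$$

*where $b=\lfloor\log_2l\rfloor$ and $\varepsilon_l=b+\frac lb\log_2(2b+1)=O\big(l\log\log l/\log l\big)$. The lower bound remains valid if exactness is required only for linear objectives.*

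*In particular, $r+\log_2(N_p(r)+l)=l+o(l)$, uniformly in $0\le r\le l$ and $1/2<p\le1$.*

*Proof.* Take $d=\lfloor l/b\rfloor$. Write (8) as a system of inequalities $\ell_\nu\le0$, replacing each equation by two opposite inequalities. Introduce a variable $w$ and replace these constraints by $\ell_\nu-w\le0$. Keep (9), and add $l-bd$ complementarity pairs of new variables.

Since $2^b\le l$, the numbers of variables and inequalities are $O(l^4)$. There are no equations, the complementary functions are distinct coordinates, and increasing $w$ strictly decreases every inequality function. Hence MPCC-MFCQ holds.

The system is homogeneous, so $E=T$. The opposite inequalities force $w\ge0$ on $E$, and the added complementary variables are also nonnegative. Setting $w$ and these variables to zero therefore cuts out of $K$ a copy of $K_{b,d}$. Adding equations does not increase extension complexity, so Proposition 3.5 gives

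$$
\log_2\operatorname{xc}(K)\ge bd-d\log_2(2b+1)\ge l-\varepsilon_l .
$$

Statement (ii) now follows from Lemma 3.3 and Proposition 3.2, and (i) follows from (4). ∎

*Remark 3.1.* The lower bound does not depend on choosing the minimum as the nonsmooth function. It holds for any residual equivalent to $|\min\{\cdot,\cdot\}|$ up to constant factors, including the Fischer–Burmeister residual (see [11, Remark 3.3]). It also holds for $\mathcal C^{1,\theta}$ reformulations when $p>1/(1+\theta)$, and for $\mathcal C^1$ reformulations when $p=1$. In those cases the right side of (7) becomes $O(t^{1+\theta})$ and $o(t)$, respectively, and the rest of the proof is unchanged.

*Remark 3.2.* Lemma 3.3 needs the growth bound in Definition 3.1(b). The half-line $E=\mathbb R_+$ has $\operatorname{xc}(K)=1$, yet the single equation $x=y^2$ describes it and gives an exact penalty of order $1$. After this substitution, however, the origin is a KKT point for every objective, including $f(x)=-x$. Condition (b) excludes this loss of first-order information.

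*Remark 3.3.* With $b$ and $d$ as in Theorem 3.6, the section $t=1$ of $K_{b,d}$ is a $0/1$ polytope with $v=2^{bd}$ vertices, dimension $O(\log^4v)$, and extension complexity $v^{1-o(1)}$. Indeed, homogenizing an extended formulation of the polytope gives one of $K_{b,d}$ with at most one more inequality. Thus the dimension $v^{o(1)}$ in [9, Theorem 1.4] can be taken polylogarithmic.

## Appendix. Proof of Lemma 3.4

The induction on coordinates is modeled on Kaibel and Weltge [8]. Testing one element against a large set in each block is familiar from lopsided set disjointness [14].

Put $\eta=(2b+1)/2^b$ and $\Omega=\{(a,B)\in A\times\mathcal B\mid a\in B\}$, so that $|\Omega|=|A||\mathcal B|/2$. We identify the pairs satisfying $\Delta=0$ with $\Omega^d$. Call a rectangle *admissible* if it has no pair with $\Delta=1$. We prove by induction on $d\ge0$ that every admissible rectangle $R$ satisfies

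$$
|R\cap\Omega^d|\le\eta^d|\Omega|^d .
$$

The case $d=0$ is trivial. Let $d\ge1$, and let $R=\mathcal X\times\mathcal Y$ be admissible. For $a\in A$ and $B\in\mathcal B$, define the sections

$$
\mathcal X_a=\{\mathbf a'\in A^{d-1}\mid(\mathbf a',a)\in\mathcal X\},\qquad
\mathcal Y_B=\{\mathbf B'\in\mathcal B^{d-1}\mid(\mathbf B',B)\in\mathcal Y\},
$$

and the rectangles

$$
R_a=\mathcal X_a\times\bigcup_{B\ni a}\mathcal Y_B,\qquad R^B=\Big(\bigcup_{a\in B}\mathcal X_a\Big)\times\mathcal Y_B .
$$

Every pair in $R_a$ or $R^B$ extends to a pair in $R$ whose last coordinate lies in $\Omega$. This extension does not change $\Delta$. Hence all $R_a$ and $R^B$ are admissible.

Fix $\omega=(\mathbf a',\mathbf B')\in\Omega^{d-1}$. The last coordinates that extend $\omega$ to a pair in $R$ form the product $F\times\mathcal F$, where

$$
F=\{a\mid\mathbf a'\in\mathcal X_a\},\qquad \mathcal F=\{B\mid\mathbf B'\in\mathcal Y_B\}.
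$$

An extension with $a\notin B$ would have $\Delta=1$, so $F\times\mathcal F\subset\Omega$. We claim that

$$
\frac{|F||\mathcal F|}{|\Omega|}\le\frac{2b}{2^b}\cdot\frac{\#\{B\mid\omega\in R^B\}}{|\mathcal B|}+\frac1{2^b}\cdot\frac{\#\{a\mid\omega\in R_a\}}{|A|}. \tag{10}
$$

We may assume that $F$ and $\mathcal F$ are nonempty. Then $\omega\in R_a$ for every $a\in F$, and $\omega\in R^B$ for every $B\in\mathcal F$. The left side of (10) equals

$$
2\cdot\frac{|F|}{|A|}\cdot\frac{|\mathcal F|}{|\mathcal B|}.
$$

If $|F|\le b$, this is at most the first term on the right of (10). Suppose that $|F|\ge b+1$. Every member of $\mathcal F$ contains $F$, so $|F|\le2^{b-1}$ and

$$
\frac{|\mathcal F|}{|\mathcal B|}\le\prod_{j=0}^{|F|-1}\frac{2^{b-1}-j}{2^b-j}\le2^{-|F|}\le2^{-b-1}.
$$

The left side of (10) is then at most the second term on the right. This proves (10).

Average (10) over $\omega\in\Omega^{d-1}$. The left side becomes $|R\cap\Omega^d|/|\Omega|^d$. By the induction hypothesis, each $R_a$ and each $R^B$ contains at most the fraction $\eta^{d-1}$ of $\Omega^{d-1}$. The average of the right side is therefore at most

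$$
\Big(\frac{2b}{2^b}+\frac1{2^b}\Big)\eta^{d-1}=\eta^d .\qquad∎
$$
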